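# How Many Labels Does PPI-SVRG Need? A $\kappa^{3/2}$ Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** PPI-SVRG computes its snapshot gradient on abundant unlabeled data, but all of its inner steps reuse the same $n$ labeled examples. We ask how large $n$ must be for the method to converge at all. We consider ridge-regularized smooth convex losses with condition number $\kappa$ that depend on a fixed number of linear features. When each epoch is solved accurately, the worst-case answer is $\kappa^{3/2}$, up to logarithms and independently of the dimension. Above this threshold the method converges linearly to a prediction-dependent floor. Below it, a two-feature example diverges geometrically even with perfect predictions. The result also applies to the classical statistically preconditioned iteration, for which about $\kappa$ samples suffice on quadratics and the known dimension-free bound for nonquadratic losses was $\kappa^2$.

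**Keywords:** Prediction-Powered Inference, Variance Reduction, Statistical Preconditioning, Sample Reuse, Uniform Convergence

## 1 Introduction

When labels are expensive, an optimizer has to use each of them many times. PPI-SVRG (Ao et al., 2026) is built on this kind of reuse. Each epoch computes one gradient from predictions on a large unlabeled pool, then takes many variance-reduced steps on a small labeled set.

The labeled set has two jobs. It corrects the predictions, and it supplies all the curvature that the inner loop sees. Perfect predictions remove the need for the first job but not for the second. If the labeled examples understate the curvature, an epoch overshoots. Moreover, the iterates are fitted to those same examples, so the method can steer itself toward points where they are unrepresentative.

How many labels prevent this? Our contributions are:

1. **Convergence with $\tilde O(\kappa^{3/2})$ labels.** Theorem 5.1 gives linear convergence once $n\gtrsim\kappa^{3/2}+\alpha\kappa^2$, where $\alpha$ is the usual SVRG contraction factor. It needs no bound on the dimension, the domain or the third derivative.

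2. **Divergence with fewer.** Theorem 5.4 gives, for $n\le c\kappa^{3/2}$, an instance with perfect predictions on which accurately solved epochs diverge from the origin.

3. **A relative bound for empirical gradients.** For $n\ll\kappa^2$, a single epoch can increase the excess risk, so an argument based on descent cannot work. We prove instead that empirical gradients have uniformly small relative error in a norm weighted by the $-1/4$ power of the feature second-moment matrix (Lemma A.2).

*Table 1: Sample sizes for the iteration with exactly solved epochs. Earlier bounds are translated into our notation.*

| Losses | Sample size | Outcome | Source |
|---|---|---|---|
| Quadratic | $\tilde O(\kappa^2)$ | converges | Shamir et al. (2014) |
| Least squares | $\tilde O(\kappa)$ | converges | Hendrikx et al. (2020) |
| One feature, Lipschitz Hessian, bounded domain | $O(\kappa^2)$ | converges | Hendrikx et al. (2020) |
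| **Any fixed number of features** | $\tilde O(\kappa^{3/2})$ | converges | Theorem 5.1 |
| **Two features** | $c\kappa^{3/2}$ | can diverge | Theorem 5.4 |

## 2 Related Work

**Prediction-Powered Optimization.** Prediction-powered inference (Angelopoulos et al., 2023) uses predictions as a control variate. Shoham et al. (2025), Frankel et al. (2026) and Sfyraki and Wang (2026) analyze prediction-powered SGD with a fresh labeled minibatch at each step, so reuse does not arise. Ao et al. (2026) insert the control variate into SVRG (Johnson and Zhang, 2013) and state a rate that does not depend on $n$. Remark 5.5 explains why a condition on $n$ is needed.

**Statistical Preconditioning.** With perfect predictions and exact inner solves, PPI-SVRG becomes the single-solver form of DANE (Shamir et al., 2014) and of the surrogate-likelihood iteration (Jordan et al., 2019). The link between DANE and SVRG is known (Reddi et al., 2016). Existing analyses require the sample curvature to be close to the population curvature (Cen et al., 2020; Fan et al., 2023).

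The closest work is Hendrikx et al. (2020). For bounded features, they show that regularization of order $1/n$, up to logarithms, makes the two Hessians comparable for least squares. Their dimension-free bound for nonquadratic losses needs order $1/\sqrt n$. We show that the boundary for stability is $n^{-2/3}$.

Other algorithms avoid the difficulty by drawing fresh samples (Lee et al., 2017) or injecting noise between subproblems (Jin et al., 2025). Our threshold concerns the unmodified iteration.

**Uniform Convergence.** Foster et al. (2018) give dimension-free Euclidean bounds for empirical gradients. Our Lemma A.1 is a form of the optimistic rates of Srebro et al. (2010). Lemma A.2 uses the Vapnik–Chervonenkis ghost sample and operator-norm chaining in the manner of Krahmer et al. (2014). Its new ingredients are the choice of norm and the covering of parameters through their gradients.

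## 3 Problem Formulation

Let $z=(X,Y,F)\sim P$ consist of an input, a label and a prediction. We minimize $L(\theta)=\mathbb E\,\ell_\theta(X,Y)$ over $\theta\in\mathbb R^d$, and write $\theta_\star$ for the minimizer. The labeled examples $z_1,\dots,z_n$ are i.i.d. from $P$, with empirical measure $P_n$ and empirical loss $L^n$. We write $Qf$ for the mean of $f$ under $Q$.

Snapshot gradients are exact under $P$. Thus $P$ is either a population with unlimited unlabeled data, or a finite pool from which the labeled inputs are drawn with replacement.

**Assumption 3.1 (Linear Features).** The loss and the auxiliary function are
$$\ell_\theta(x,y)=\varphi(A_x\theta;x,y)+\tfrac\gamma2\|\theta\|^2,\qquad g_\theta(X,F)=\mathbb E[\ell_\theta(X,Y)\mid X,F].$$
Here $0<\gamma\le1$, $A_x\in\mathbb R^{k\times d}$, $\|A_x\|_{\rm op}\le1$, and $\varphi(\cdot\,;x,y)$ is convex with a 1-Lipschitz gradient.

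This choice of $g$ is the one analyzed by Ao et al. Logistic, Huber and squared-hinge losses have $k=1$, and softmax regression has $k$ equal to the number of classes. Put $\kappa=1/\gamma$ and $\lambda=1+\gamma$. Prediction quality is measured by
$$\sigma^2=\mathbb E\|\nabla\ell_{\theta_\star}-\nabla g_{\theta_\star}\|^2<\infty,$$
which vanishes when $F=Y$. The letters $c,C$ denote positive absolute constants whose values may change.

## 4 Algorithms

**Algorithm 1 (PPI-SVRG; Ao et al., 2026).** Given $\tilde\theta_0$, a step size $\eta<1/(4\lambda)$ and an epoch length $m$, repeat for $s=0,\dots,S-1$:

1. Set $\tilde\mu_s=P\nabla g_{\tilde\theta_s}$ and $\theta_0=\tilde\theta_s$.
2. For $t=0,\dots,m-1$, draw $i$ uniformly from $\{1,\dots,n\}$ and set
$$\theta_{t+1}=\theta_t-\eta\big(\nabla\ell_{\theta_t}(z_i)-\nabla g_{\tilde\theta_s}(z_i)+\tilde\mu_s\big).$$
3. Choose $\tilde\theta_{s+1}$ uniformly from $\theta_0,\dots,\theta_{m-1}$.

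The usual SVRG contraction factor is
$$\alpha=\frac1{\gamma\eta(1-2\lambda\eta)m}+\frac{2\lambda\eta}{1-2\lambda\eta}\ \ge\ 2\eta .$$

### 4.1 What an Epoch Minimizes

Given the sample, the inner loop is SGD on the tilted objective
$$\Phi_s(\theta)=L^n(\theta)-\big\langle(P_n-P)\nabla g_{\tilde\theta_s},\,\theta\big\rangle. \tag{1}$$
Let $\hat\theta_s$ be its minimizer. Let $\varsigma_s^2$ be the total variance under $P_n$ of $\nabla\ell_{\hat\theta_s}-\nabla g_{\tilde\theta_s}$. The calculation of Johnson and Zhang shows that $\alpha$ measures how accurately (1) is solved.

**Lemma 4.1.** Conditionally on the sample and on earlier epochs,
$$\mathbb E\big[\Phi_s(\tilde\theta_{s+1})-\Phi_s(\hat\theta_s)\big]\le\tfrac12\alpha\gamma\|\tilde\theta_s-\hat\theta_s\|^2+2\eta\varsigma_s^2 .$$

*Proof.* Put $\Delta_t=\Phi_s(\theta_t)-\Phi_s(\hat\theta_s)$. The update direction is the gradient of a random convex $\lambda$-smooth component of $\Phi_s$. Its second moment is therefore at most $4\lambda\Delta_t+2\varsigma_s^2$. By convexity,
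$$\mathbb E\|\theta_{t+1}-\hat\theta_s\|^2\le\mathbb E\|\theta_t-\hat\theta_s\|^2-2\eta(1-2\lambda\eta)\mathbb E\Delta_t+2\eta^2\varsigma_s^2 .$$
Sum over $t<m$ and use $1-2\lambda\eta\ge1/2$. ∎

Our proofs use the inner loop only through this lemma. Both theorems therefore also cover exact epochs, $\tilde\theta_{s+1}=\hat\theta_s$, with the convention $\alpha=\eta=0$.

**Intuition: Where does $3/2$ come from?** The following is only a heuristic. Suppose the iterate moves by $1$ in a direction of curvature $\gamma$. Individual gradients can then change by $\sqrt\gamma$. Each labeled example responds by shifting its own features by $\kappa\sqrt\gamma/n$, a shift that unlabeled examples do not share. The labeled and population gradients now differ by $\sqrt\kappa/n$.

For a quadratic loss, so large a discrepancy can occur only in a direction of high curvature, where it is harmless. A hinge, however, is flat on one side. There the next epoch divides the discrepancy by $\gamma$ and moves by $\kappa^{3/2}/n$.

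## 5 Theoretical Analysis

### 5.1 Convergence above the Threshold

**Theorem 5.1 (Convergence).** Let Assumption 3.1 hold. Fix $S\ge1$ and $\delta\in(0,1/2]$, and put $\Lambda=\log(nS/\delta)$. Suppose that $\alpha\le c$ and
$$n\ \ge\ Ck\,\big(\kappa^{3/2}+\alpha\kappa^2\big)\,\Lambda^4 . \tag{2}$$
Let $\tilde\theta_0$, which may depend on the sample, satisfy $L(\tilde\theta_0)-L(\theta_\star)\le\Gamma_0$ for a deterministic $\Gamma_0>0$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that, for $1\le s\le S$,
$$\mathbb E\big[\gamma\|\tilde\theta_s-\theta_\star\|^2\mathbf 1_{\mathcal E}\big]\le C\omega\Big(4^{-s}\Gamma_0+\frac{\sigma^2}{\gamma n}+\eta\sigma^2\Big),\qquad\omega=1+\frac{k\kappa^2\Lambda^4}{n}.$$

The first term decays geometrically. The other two form the error floor and vanish for perfect predictions. Whenever $\alpha\lesssim\kappa^{-1/2}$, condition (2) asks for $\tilde O(k\kappa^{3/2})$ labels. The number of epochs enters only through $\log S$.

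**Remark 5.2 (One Epoch Can Hurt).** The factor $\kappa^2/n$ in $\omega$ is necessary. Take $n\ge\kappa$, $\theta=(w,c)\in\mathbb R\times\mathbb R^{2n}$, $Z$ uniform on $\{1,\dots,2n\}$, and
$$g=\ell=\tfrac14(w+c_Z)_+^2+\tfrac\gamma2\|\theta\|^2,$$
so that $\theta_\star=0$. Start at $w=1$, with $c_z=-1$ on sampled coordinates and $c_z=0$ elsewhere. The excess risk is at most $2n/\kappa$.

Every labeled hinge is inactive, while at least half of the population is active. After one exact epoch, $\gamma w\le\partial_wL^n\le-1/4$, so $\gamma\|\tilde\theta_1\|^2\ge\kappa/16$. The excess risk has grown by a factor of at least $\kappa^2/(64n)$. Hence no argument that makes every epoch decrease the risk can reach $n\ll\kappa^2$.

**Remark 5.3 (The Role of Predictions).** Condition (2) does not involve $\sigma$. Predictions set the floor, while the number of labels governs stability.

*Proof sketch of Theorem 5.1.* Let $M=P[A^\top A]+\gamma I$ and $\|v\|_*=\|M^{-1/4}v\|$. The gradients with $\|v\|_*\le r$ form an ellipsoid, and covering it also covers the corresponding parameters. Sampling errors in eigendirections of $M$ with small eigenvalues are damped, because the features barely load on those directions. The exponent $1/4$ balances these two effects and gives a uniform relative error $\tilde O(\kappa^{3/4}/\sqrt n)$. Exact epochs therefore contract $\|\nabla L\|_*$. Appendix A gives the full proof, including inexact epochs.

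### 5.2 Divergence below the Threshold

**Theorem 5.4 (Divergence).** Let $50\le n\le c\kappa^{3/2}$. There is an instance of Assumption 3.1 with $k=2$, $d=\lceil\kappa^3\rceil+2$, $F=Y$ and $\theta_\star\ne0$ that has the following property. For every $S$ and every tuning with $C\alpha\kappa\le1/2$, Algorithm 1 started at $\tilde\theta_0=0$ satisfies
$$\|\tilde\theta_s-\theta_\star\|\ge2^s\|\tilde\theta_0-\theta_\star\|\qquad\text{for all }2\le s\le S$$
with probability at least $0.95\,(1-C\alpha\kappa)^S$.

In particular, the mean squared error grows geometrically. With exact epochs, the iterates tend to infinity with probability at least $0.95$. Together, the two theorems place the threshold for accurately solved epochs at $\tilde\Theta(\kappa^{3/2})$ for every fixed $k\ge2$. The proof is in Appendix B.

**Remark 5.5 (Comparison with the Original Bound).** In this instance $P$ is the empirical law of a finite pool and $\sigma=0$. On the good samples defined in Appendix B, the origin minimizes $L^n$. The right side of Theorem 5.2 of Ao et al. is then zero, so that statement cannot hold without further conditions. Its proof takes the mean update direction to be $\nabla L^n$, which omits the linear term in (1).

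## 6 Conclusion

PPI-SVRG takes its curvature from the labeled set, so even perfect predictions leave a requirement on the number of labels. For accurately solved epochs and a fixed number $k\ge2$ of features, that requirement is $\kappa^{3/2}$ up to logarithms.

Two cases remain open. The upper bound covers $k=1$, but the divergent example uses two features, and single-feature losses may need fewer labels. The lower bound also requires $\alpha\lesssim1/\kappa$. For constant $\alpha$ we prove that $\tilde O(\kappa^2)$ labels suffice, and we do not know whether this is sharp.

## Appendix A: Proof of Theorem 5.1 (Convergence)

### A.1 Notation and Preliminaries

For a probability measure $Q$, define
$$a_z(\theta)=\nabla\varphi(A_x\theta;x,y)-\nabla\varphi(A_x\theta_\star;x,y),\qquad G_Q(\theta)=\gamma(\theta-\theta_\star)+Q[A^\top a(\theta)],$$
$$d_Q(\theta,\theta')^2=\gamma\|\theta-\theta'\|^2+Q\|a(\theta)-a(\theta')\|^2,\qquad e(\theta)=G_{P_n}(\theta)-G_P(\theta).$$
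Then $G_P=\nabla L$. Each $G_Q$ is a homeomorphism of $\mathbb R^d$, since it is the gradient of a smooth strongly convex function.

Because $\varphi$ is convex and 1-smooth, the Bregman divergence of $Q\ell$ is at least $d_Q^2/2$. Adding the divergences in both directions gives $d_Q^2\le\langle G_Q(\theta)-G_Q(\theta'),\theta-\theta'\rangle$. Hence
$$\sqrt\gamma\,\|\theta-\theta'\|\le d_Q(\theta,\theta')\le\sqrt\kappa\,\|G_Q(\theta)-G_Q(\theta')\|. \tag{3}$$

Let $\Sigma=P[A^\top A]$, $M=\Sigma+\gamma I$ and $\|v\|_*=\|M^{-1/4}v\|$. We have $\operatorname{tr}\Sigma\le k$ and
$$2^{-1/4}\|v\|\le\|v\|_*\le\kappa^{1/4}\|v\|.$$

Fix $h\in[\kappa^{-1/4},1]$ and a large absolute constant $C_0$. Until Section A.4 we assume that
$$\rho:=C_0\,h\kappa\Lambda^2\sqrt{k/n}\le1/12. \tag{4}$$
The iterates will stay in the sets
$$\Theta(r)=\big\{\theta:\ \|\nabla L(\theta')\|_*\le r\ \text{ and }\ d_P(\theta,\theta')\le h\sqrt\kappa\,r\ \text{ for some }\theta'\big\}.$$
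We call such a $\theta'$ a witness. By (3), every $\theta\in\Theta(r)$ satisfies
$$d_P(\theta,\theta_\star)\le3\sqrt\kappa\,r,\qquad\|\theta-\theta_\star\|\le3\kappa r. \tag{5}$$

"With high probability" means with probability at least $1-Ce^{-2\Lambda}$. We write $P_n'$ for the empirical measure of an independent ghost sample $z_1',\dots,z_n'$. We use three standard results.

**(T1) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, §3.3). For a seminorm $|\cdot|$ and a standard Gaussian vector $W$, a Euclidean ball of radius $R$ is covered by $\exp(CR^2(\mathbb E|W|)^2/t^2)$ seminorm balls of radius $t$.

We apply this to $|\theta|=\max\|A_x\theta\|$, where the maximum is over the $2n$ sample and ghost points. Gaussian concentration gives $\mathbb E|W|\le\sqrt k+\sqrt{2\log 2n}\le C\sqrt{k\Lambda}$.

**(T2) Random signs** (Rudelson and Vershynin, 2013, Theorem 2.1). For a fixed matrix $B$ and a vector $\xi$ of independent signs,
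$$\Pr\big(\|B\xi\|>\|B\|_F+C\sqrt u\,\|B\|_{\rm op}\big)\le2e^{-u}.$$

**(T3) Intrinsic matrix Chernoff bound** (Tropp, 2015, Theorem 7.2.1). Let $H$ be a sum of independent positive semidefinite matrices of norm at most $b\le1$. If $\mathbb EH\preceq V$ and $\|V\|_{\rm op}=1$, then $\Pr(\|H\|_{\rm op}\ge2)\le2\operatorname{tr}(V)(e/4)^{1/b}$.

Take $H=M^{-1/2}P_n[A^\top A]M^{-1/2}$ and $b=\kappa/n$. Let $V$ be $\mathbb EH$ with its top eigenvalue raised to $1$, so that $\operatorname{tr}V\le k\kappa+1$. By (4), with high probability
$$P_n[A^\top A]\preceq2M. \tag{6}$$

### A.2 Comparing Sample and Population Distances

**Lemma A.1.** There is an absolute constant $C_1\ge1$ such that, for each fixed $r>0$, the following holds with high probability. For all $\theta,\theta'$ within distance $3\kappa r$ of $\theta_\star$,
$$d_P(\theta,\theta')\le C_1d_{P_n}(\theta,\theta')+\tfrac14h\sqrt\kappa\,r,$$
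and the same holds with $P$ and $P_n$ exchanged.

*Proof.* Put $R=3\kappa r$ and consider the functions $f(z)=\|a_z(\theta)-a_z(\theta')\|\in[0,2R]$. Condition on the pairs $\{z_i,z_i'\}$ and swap each pair at random.

Let $t$ run through $R,R/2,\dots$, stopping at the first value below $R/\sqrt n$. By (T1), a family of $\exp(Ck\Lambda R^2/t^2)$ functions approximates every $f$ within $t/2$ at all $2n$ points. For a member $\tilde f$ of this family, let $N_1$ and $N_2$ count the points of the two samples at which $\tilde f>3t/2$.

Hoeffding's inequality and a union bound give $(N_1-N_2)^2\le C(N_1+N_2)k\Lambda R^2/t^2$ for all $t$ and $\tilde f$, with high probability. Thus every $f$ satisfies
$$\#\{i:f(z_i)>2t\}\le2\,\#\{i:f(z_i')>t\}+Ck\Lambda R^2/t^2 .$$
Multiply by $t^2$ and sum over the $O(\Lambda)$ values of $t$. Since $f^2\le16\sum_tt^2\mathbf 1\{f>2t\}+4R^2/n$ and $\sum_tt^2\mathbf 1\{f>t\}\le2f^2$, we obtain
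$$P_nf^2\le CP_n'f^2+Ck\Lambda^2R^2/n .$$
By symmetry, the same holds with the two samples exchanged.

Now let $f$ be chosen using only the first sample. Markov's inequality gives $P_n'f^2\le2Pf^2$ with probability at least $1/2$. If $Pf^2\ge32R^2/n$, Chebyshev's inequality gives $P_n'f^2\ge Pf^2/2$ with probability at least $1/2$. So $P_n'$ may be replaced by $P$ in either inequality, at the cost of doubling the constants and the failure probability.

Finally, (4) and $h^2\sqrt\kappa\ge1$ give $R\Lambda\sqrt{k/n}\le h\sqrt\kappa\,r/C_0$. Take square roots and choose $C_0$ large. ∎

### A.3 Uniform Relative Error of the Gradient

**Lemma A.2.** For each fixed $r>0$, with high probability,
$$\sup_{\theta\in\Theta(r)}\|e(\theta)\|_*\le\rho r .$$

*Proof.* **1. Symmetrization.** Suppose that the bound fails while the conclusion of Lemma A.1 holds. Then some $\theta\in\Theta(r)$ has a witness $\theta'$ with
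$$\|e(\theta')\|_*\le\rho r\le\|e(\theta)\|_* .$$
To see this, start from any violating point. If its witness $\theta'$ has error above $\rho r$, follow the path $G_P^{-1}(tG_P(\theta'))$, $0\le t\le1$, to a point with error exactly $\rho r$. That point serves as its own witness.

Let $e'$ be the error of the ghost sample. By (5), both $\mathbb E\|e'(\theta)\|_*^2$ and $\mathbb E\|e'(\theta')\|_*^2$ are at most $9\kappa^{3/2}r^2/n\le\rho^2r^2/32$. By Markov's inequality, with probability at least $1/2$ both ghost errors are at most $\rho r/2$ and $d_{P_n'}(\theta,\theta')\le2h\sqrt\kappa\,r$.

In that case $\|G_{P_n}(\theta)-G_{P_n'}(\theta)\|_*\ge\rho r/2$. Moreover, with $Q=(P_n+P_n')/2$, the point $\theta$ lies in
$$\Theta_Q=\big\{\theta:\ \|G_Q(\theta')\|_*\le2r\ \text{ and }\ d_Q(\theta,\theta')\le2C_1h\sqrt\kappa\,r\ \text{ for some }\theta'\big\}.$$
This set is unchanged by swapping $z_i$ and $z_i'$. Introduce random swaps with signs $\xi_i$ and treat the two samples separately. Writing $A_i$ and $a_i$ for the quantities at $z_i$, it suffices to show that, with high probability,
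$$\sup_{\theta\in\Theta_Q}\Big\|\frac1n\sum_{i=1}^n\xi_iA_i^\top a_i(\theta)\Big\|_*<\frac{\rho r}4. \tag{7}$$
We condition on the two samples and assume (6).

**2. Spectral bands.** For each power of two $\tau\in[\gamma,2]$, let $\Pi_\tau$ project onto the eigenvectors of $M$ with eigenvalues in $(\tau/2,\tau]$. There are $O(\Lambda)$ bands, and
$$\|v\|_*^2\le\sum_\tau\sqrt{2/\tau}\,\|\Pi_\tau v\|^2. \tag{8}$$
Fix $\tau$, and let $B_\theta$ be the matrix with columns $\Pi_\tau A_i^\top a_i(\theta)/n$. Then
$$\|B_\theta-B_{\theta'}\|_F\le\sqrt{2/n}\;d_Q(\theta,\theta'),\qquad\|B_\theta-B_{\theta'}\|_{\rm op}\le\sqrt{2\tau/n}\;|\theta-\theta'|. \tag{9}$$
The first bound holds because $P_n\le2Q$. For the second, take a unit vector $y$ and use (6):
$$\sum_i\langle a_i(\theta)-a_i(\theta'),A_i\Pi_\tau y\rangle^2\le|\theta-\theta'|^2\sum_i\|A_i\Pi_\tau y\|^2\le2n\tau\,|\theta-\theta'|^2 .$$

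Set
$$T=\tau^{1/4}h\kappa r\sqrt{k\Lambda/n}.$$
Since $B_{\theta_\star}=0$, (3) and (9) give $\|B_\theta\|_F\le Cr\sqrt{\kappa/n}\le CT$ on $\Theta_Q$.

**3. Covering.** For $j\ge1$ put $t_j=(k/j)^{1/4}+h$. The $l$-th eigenvalue of $\Sigma$ is at most $k/l$, so the ellipsoid $\{\|v\|_*\le2r\}$ has semi-axes at most $2rt_l$. By a volume comparison, its first $j$ coordinates are covered by
$$\prod_{l\le j}\frac{3t_l}{t_j}\le3^j\Big(\frac{j^j}{j!}\Big)^{1/4}\le4^j$$
balls of radius $2rt_j$. The remaining coordinates have norm at most $2rt_j$.

Group the points of $\Theta_Q$ according to the ball that contains the first $j$ coordinates of $G_Q(\theta')$, for a chosen witness $\theta'$. By (3), each group has $d_Q$-diameter at most $C\sqrt\kappa\,rt_j$ and Euclidean diameter at most $C\kappa rt_j$. By (T1), each group splits into at most $e^j$ pieces of $|\cdot|$-diameter at most $C\kappa rt_j\sqrt{k\Lambda/j}$.

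We have partitioned $\Theta_Q$ into at most $e^{3j}$ pieces. Let $D_j$ be the largest operator-norm diameter of $\{B_\theta\}$ over one piece. Using both bounds in (9),
$$\begin{aligned}\sqrt j\,D_j&\le Cr\sqrt{\kappa/n}\,\big((k/j)^{1/4}+h\big)\min\big\{\sqrt j,\sqrt{\tau\kappa k\Lambda}\big\}\\&\le Cr\sqrt{\kappa/n}\,\Big(\sqrt k\,(\tau\kappa\Lambda)^{1/4}+h\sqrt{\tau\kappa k\Lambda}\Big)\le CT.\end{aligned}$$
The last step uses $\kappa^{3/4}\le h\kappa$ and $\tau\le2$.

**4. Chaining.** Use the partitions for $j=1,2,4,\dots,J$, where $J$ is the first power of two that is at least $n$. Let $B^{(j)}_\theta$ be the matrix at a fixed representative of the piece containing $\theta$. Write
$$B_\theta=B^{(1)}_\theta+\sum_{j<J}\big(B^{(2j)}_\theta-B^{(j)}_\theta\big)+\big(B_\theta-B^{(J)}_\theta\big).$$
The last term contributes at most $\sqrt n\,D_J\le CT$ to $\|B_\theta\xi\|$. The first term takes at most $e^3$ values, each of Frobenius norm at most $CT$. The increment at level $j$ takes at most $e^{9j}$ values, each of Frobenius norm at most $CT$ and operator norm at most $CT/\sqrt j$.

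Apply (T2) with $u=9j+C\Lambda$ and take a union bound over values, levels and bands. With high probability, every band satisfies $\sup_\theta\|B_\theta\xi\|\le C\Lambda T$. By (8), the left side of (7) is at most $Ch\kappa\Lambda^2r\sqrt{k/n}$. This constant does not depend on $C_0$, so (7) holds for large $C_0$. ∎

### A.4 The Recursion over Epochs

**1. Setup.** With $c$ the constant in the hypothesis $\alpha\le c$, take $h^2=\max\{\kappa^{-1/2},\alpha/c\}$. Then (2) implies (4). Put
$$\nu=\sigma^2(\kappa/n+\eta),\qquad r_0^2=\frac{2(\Gamma_0+\nu)}{h^2\kappa},\qquad r_{\max}=Cr_0\sqrt{S/\delta}.$$

The function $g$ has the same form as $\ell$, with the same features and the same population loss. We mark its associated quantities with a superscript $g$. Jensen's inequality gives $d_P^g\le d_P$, so $\Theta(r)\subseteq\Theta^g(r)$.

Apply both lemmas to $\ell$ and $g$ on a dyadic grid covering $[4^{-S}r_0,r_{\max}]$. The grid has $O(S/\delta)$ points, so all the conclusions hold on an event $\mathcal E_0$ of probability at least $1-\delta/2$. Rounding up to the grid, they hold for every $r$ in this interval, with $2\rho\le1/6$ in place of $\rho$ and $1/2$ in place of $1/4$.

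Let $b=P_n[\nabla\ell_{\theta_\star}-\nabla g_{\theta_\star}]$ and $\hat\sigma^2=P_n\|\nabla\ell_{\theta_\star}-\nabla g_{\theta_\star}\|^2$. Then $\mathbb E\|b\|^2=\sigma^2/n$ and $\mathbb E\hat\sigma^2=\sigma^2$. From (1),
$$\nabla\Phi_s(\theta)=G_{P_n}(\theta)-e^g(\tilde\theta_s)+b .$$
Define $\theta_s^\circ$ by $G_{P_n}(\theta_s^\circ)=e^g(\tilde\theta_s)$, and set
$$U_s=\frac{d_{P_n}(\tilde\theta_{s+1},\theta_s^\circ)}{h\sqrt\kappa},\qquad r_{s+1}=\frac{r_s}4+2C_1U_s,\qquad\mathcal E_s=\mathcal E_0\cap\{r_1,\dots,r_s\le r_{\max}\}.$$

**2. On $\mathcal E_s$, the point $\tilde\theta_s$ lies in $\Theta(r_s)$.** For $s=0$ the witness is $\theta_\star$, because $d_P(\tilde\theta_0,\theta_\star)^2\le2\Gamma_0$.

Suppose the claim holds at $s$. Then $\|e^g(\tilde\theta_s)\|_*\le2\rho r_s\le r_s/6$. Consider the path $G_{P_n}^{-1}(t\,e^g(\tilde\theta_s))$ from $\theta_\star$ to $\theta_s^\circ$. If $\|\nabla L\|_*$ reached $r_s/4$ on this path, Lemma A.2 would give $\|G_{P_n}\|_*\ge5r_s/24>r_s/6$ at that point, which is impossible. Hence $\|\nabla L(\theta_s^\circ)\|_*\le r_s/4$.

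By (3),
$$\|\theta_s^\circ-\theta_\star\|\le3\rho\kappa r_s,\qquad\|\tilde\theta_{s+1}-\theta_s^\circ\|\le h\kappa U_s. \tag{10}$$
Both points therefore lie within $\kappa r_{s+1}$ of $\theta_\star$. On $\mathcal E_{s+1}$, Lemma A.1 gives
$$d_P(\tilde\theta_{s+1},\theta_s^\circ)\le h\sqrt\kappa\,\big(C_1U_s+r_{s+1}/2\big)\le h\sqrt\kappa\,r_{s+1}.$$
Thus $\theta_s^\circ$ is a witness for $\tilde\theta_{s+1}$.

**3. Contraction.** On $\mathcal E_s$, (3), (5) and Lemma A.1 for $g$ give
$$d_{P_n}(\hat\theta_s,\theta_s^\circ)\le\sqrt\kappa\,\|b\|,\qquad d_{P_n}(\hat\theta_s,\theta_\star)\le\sqrt\kappa\,(r_s+\|b\|),\qquad d^g_{P_n}(\tilde\theta_s,\theta_\star)\le C\sqrt\kappa\,r_s .$$
The ridge terms do not contribute to the variance $\varsigma_s^2$, so
$$\varsigma_s^2\le3\,d_{P_n}(\hat\theta_s,\theta_\star)^2+3\,d_{P_n}^g(\tilde\theta_s,\theta_\star)^2+3\hat\sigma^2 .$$
The Bregman bound gives $d_{P_n}(\tilde\theta_{s+1},\hat\theta_s)^2\le2\big(\Phi_s(\tilde\theta_{s+1})-\Phi_s(\hat\theta_s)\big)$. Combining these facts with Lemma 4.1 and $2\eta\le\alpha$, we get on $\mathcal E_s$
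$$h^2\kappa\,\mathbb E[U_s^2\mid\text{sample, earlier epochs}]\le C\big(\alpha\kappa r_s^2+\kappa\|b\|^2+\eta\hat\sigma^2\big).$$
Since $\alpha/h^2\le c$, taking $c$ small yields
$$\mathbb E[r_{s+1}^2\mathbf 1_{\mathcal E_s}]\le\tfrac14\,\mathbb E[r_s^2\mathbf 1_{\mathcal E_s}]+\frac{C\nu}{h^2\kappa}.$$
By induction,
$$\mathbb E[r_{s+1}^2\mathbf 1_{\mathcal E_s}]\le\frac{C(4^{-s}\Gamma_0+\nu)}{h^2\kappa}\le Cr_0^2. \tag{11}$$

**4. Conclusion.** With a large enough constant in $r_{\max}$, Markov's inequality gives $\Pr(\mathcal E_s\setminus\mathcal E_{s+1})\le\delta/(2S)$. So $\mathcal E=\mathcal E_S$ has probability at least $1-\delta$. On $\mathcal E$, (10) and $U_s\le r_{s+1}$ give
$$\gamma\|\tilde\theta_{s+1}-\theta_\star\|^2\le C\kappa(\rho^2+h^2)\,r_{s+1}^2 .$$
Since $1+\rho^2/h^2\le C\omega$, the theorem follows from (11). ∎

## Appendix B: Proof of Theorem 5.4 (Divergence)

Apart from that of Sections 3 and 4, notation in this appendix is local.

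### B.1 The Instance

Set
$$K=200^3,\qquad\zeta=K^{-2/3},\qquad\varepsilon=2\sqrt\gamma,\qquad\chi=K\varepsilon,\qquad\beta=\varepsilon\sqrt{n\chi},\qquad D=\lceil\kappa^3\rceil .$$
We take the constant in the hypothesis on $n$ small enough that $\beta^2=8Kn/\kappa^{3/2}\le1$, $\chi\le10^{-3}$ and $n^2/D\le0.01$.

Write $\theta=(w_1,w_2,c)\in\mathbb R^2\times\mathbb R^D$. With probability $\pi=1/(100n)$, an input is *special* and has
$$4\ell_\theta=-w_1/\pi+\tfrac{\varepsilon^2}2\|\theta\|^2 .$$
Otherwise it is *regular*: it is a uniform pair $(J,Z)\in\{1,2\}\times\{1,\dots,D\}$, and
$$4\ell_\theta=\tfrac12u^2+\tfrac12(u-w_J)_+^2+\tfrac{\varepsilon^2}2\|\theta\|^2,\qquad u=\bar u+\beta c_Z,\qquad\bar u=\varepsilon(w_1+w_2).$$
For regular inputs, the map $A\theta=(u,u-w_J)/2$ has norm at most $1$ and $\varphi(t)=\frac12t_1^2+\frac12(t_2)_+^2$. For special inputs $\varphi$ is linear. So Assumption 3.1 holds with $k=2$. Take $Y=F$ to be any function of the input, so that $g=\ell$.

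Call the sample *good* if it has no special input, its values of $Z$ are distinct, and each value of $J$ has frequency at least $1/4$. This has probability at least $1-0.01-0.01-2e^{-n/8}\ge0.95$. Fix a good sample.

Define $v(\theta)=4\nabla L^n(\theta)$ and $t(\theta)=v(\theta)-4\nabla L(\theta)$. Subscripts $1$, $2$ and $c$ denote the components along $w_1$, $w_2$ and $c$. By (1),
$$v(\tilde\theta_{s+1})=t(\tilde\theta_s)+4\nabla\Phi_s(\tilde\theta_{s+1}). \tag{12}$$
Say that $\theta$ is in *state $(j,q)$* if
$$v_j=q\ge\tfrac12,\qquad|v_{3-j}|\le\zeta q,\qquad\|v_c\|\le\zeta\sqrt\chi\,q .$$

### B.2 Amplification in One Epoch

**Lemma B.1.** If $\theta$ is in state $(j,q)$, then $\|\theta\|\ge q/(3\varepsilon^2)$ and
$$\frac{Kq}{15}\le t_{3-j}\le5Kq,\qquad|t_j|\le9q,\qquad\|t_c\|\le2\sqrt\chi\,q .$$

*Proof.* The regular losses are symmetric in the two types, and their gradients are positively homogeneous. We may therefore take $j=1$ and rescale so that $q=\varepsilon$. After rescaling, the special inputs add to $4\nabla L$ a vector in the $w$-plane of norm at most $2\varepsilon$.

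Let $\langle\cdot\rangle$ denote the sample average. Let $\langle\cdot\rangle_j$ denote the sum over examples of type $j$, divided by $n$. Put $f_i=(u_i-w_{J_i})_+$ and $y_i=\beta\,(v_c)_{Z_i}/\varepsilon^2$. The definition of $v$ reads
$$\langle f\rangle_j=\varepsilon\big(\varepsilon w_j+\langle u+f\rangle\big)-v_j\qquad(j=1,2), \tag{13}$$
$$u_i-\bar u=y_i-\chi(u_i+f_i). \tag{14}$$
The state condition gives $\langle y^2\rangle\le\zeta^2\chi^2$.

**1. Preliminary bounds.** We have $\varepsilon^2\|\theta\|^2+\langle u^2+f^2\rangle=v^\top\theta\le2\varepsilon\|\theta\|$. Hence
$$\|\theta\|\le2/\varepsilon,\qquad\langle u^2+f^2\rangle\le1,\qquad|\bar u|\le2\sqrt2 .$$
Equations (13) and (14) then give $\langle f\rangle_j\le5\varepsilon$ and $\langle(u-\bar u)^2\rangle^{1/2}\le2\chi$. Therefore $|\langle u+f\rangle-\bar u|\le3\chi$.

Since $f_i\ge u_i-w_{J_i}$ and each type has frequency at least $1/4$,
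$$\bar u-w_j\le4(5\varepsilon+2\chi)\le9\chi. \tag{15}$$
In particular $\varepsilon w_2\ge-\chi$, so $\varepsilon w_1\le\bar u+\chi$.

**2. The second hinge is active on the sample.** Equation (13) for $j=1$ gives $0\le2\bar u+4\chi-1$, so $\bar u\ge0.49$. For $j=2$ it gives
$$\langle f\rangle_2\ge\varepsilon(\bar u-4\chi-\zeta)\ge\varepsilon/4. \tag{16}$$

**3. It is much more active on the population.** By (14),
$$u_i\le\frac{\bar u+y_i}{1+\chi}\le\bar u-0.4\chi+|y_i| .$$
Suppose that $w_2\ge\bar u-0.2\chi$. Then every example of type 2 has $f_i\le(|y_i|-0.2\chi)_+\le y_i^2/(0.8\chi)$. This gives
$$\langle f\rangle_2\le1.25\,\zeta^2\chi=1.25\,K^{-1/3}\varepsilon,$$
which contradicts (16). Together with (15), we conclude that
$$0.2\chi\le\bar u-w_2\le9\chi. \tag{17}$$
It follows that $w_1=\bar u/\varepsilon-w_2\ge1/(3\varepsilon)>\bar u$. Undoing the scaling gives the bound on $\|\theta\|$.

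**4. The new tilt.** For a fresh regular input, the root mean square of $\beta c_Z$ is at most $\|c\|/\sqrt D\le\varepsilon^2$. So $u$ and $f$ are within $\varepsilon^2$ of $\bar u$ and $(\bar u-w_J)_+$ in root mean square, and $\mathbb E(u+f)^2\le9$.

Up to the special contribution,
$$4\,\partial_{w_j}L=\varepsilon^2w_j+(1-\pi)\big(\varepsilon\,\mathbb E[u+f]-\mathbb E[f\mathbf 1\{J=j\}]\big).$$
Using also $|v_j|\le\varepsilon$, we get
$$\Big|t_j-\tfrac{1-\pi}2(\bar u-w_j)_+\Big|\le9\varepsilon .$$
With (17), this gives $|t_1|\le9\varepsilon$ and $\chi/15\le t_2\le5\chi$. The ridge terms cancel in $t_c$. Bounding its sample and population parts separately,
$$\|t_c\|\le\sqrt2\,\beta/\sqrt n+3\beta/\sqrt D\le2\sqrt\chi\,\varepsilon .$$
Undoing the scaling completes the proof. ∎

### B.3 Iterating

Put $\varrho=4\nabla\Phi_s(\tilde\theta_{s+1})$. Let $q_0=1$, and for $s\ge1$ let $q_s$ be the value of $q$ in the state of $\tilde\theta_s$. Call epoch $s$ *accurate* if
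$$\|(\varrho_1,\varrho_2)\|\le\zeta q_s/2,\qquad\|\varrho_c\|\le\zeta\sqrt\chi\,q_s/2 .$$

**1. Accurate epochs amplify.** At the origin, $t(0)$ is the unit vector along $w_1$. By (12), an accurate first epoch ends in a state $(1,q_1)$.

By Lemma B.1 and (12), an accurate epoch started in state $(j,q_s)$ ends with
$$v_{3-j}\ge Kq_s/20,\qquad|v_j|\le10q_s,\qquad\|v_c\|\le3\sqrt\chi\,q_s .$$
Since $\zeta K/20=10$, this is a state $(3-j,q_{s+1})$ with $q_{s+1}\ge Kq_s/20$.

**2. Epochs are likely to be accurate.** Because $g=\ell$, we have $\nabla L^n(\tilde\theta_s)-\nabla L^n(\hat\theta_s)=\nabla L(\tilde\theta_s)$. By (3), both $\gamma\|\tilde\theta_s-\hat\theta_s\|^2$ and $\varsigma_s^2$ are at most $\kappa\|\nabla L(\tilde\theta_s)\|^2$.

If all earlier epochs were accurate, then $4\|\nabla L(\tilde\theta_s)\|\le\|v\|+\|t\|\le6Kq_s$. Lemma 4.1 therefore gives
$$\mathbb E\big[\Phi_s(\tilde\theta_{s+1})-\Phi_s(\hat\theta_s)\big]\le C\alpha\kappa q_s^2 .$$
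The curvature of $4\Phi_s$ is bounded by the quadratic form
$$\langle u^2+(u-w_J)^2\rangle+\varepsilon^2\|\theta\|^2\le3\big(\|w\|^2+\varepsilon^2\|c\|^2\big),$$
where we used $\beta^2/n=\chi\varepsilon^2$. Minimizing the resulting quadratic upper bound on $4\Phi_s$ shows that
$$\varrho_1^2+\varrho_2^2+\|\varrho_c\|^2/\varepsilon^2\le24\big(\Phi_s(\tilde\theta_{s+1})-\Phi_s(\hat\theta_s)\big).$$
Since $\varepsilon\le\sqrt\chi$, Markov's inequality shows that epoch $s$ is accurate with conditional probability at least $1-C\alpha\kappa$.

**3. Conclusion.** With probability at least $0.95(1-C\alpha\kappa)^S$, the sample is good and all $S$ epochs are accurate. In that case $q_s\ge\frac12(K/20)^{s-1}$. Strong convexity gives $\|\theta_\star\|\le\kappa\|\nabla L(0)\|=1/\varepsilon^2$, and $\theta_\star\ne0$ because $\nabla L(0)\ne0$. Hence, for $2\le s\le S$,
$$\|\tilde\theta_s-\theta_\star\|\ge\frac{q_s/3-1}{\varepsilon^2}\ge\frac{2^s}{\varepsilon^2}\ge2^s\|\tilde\theta_0-\theta_\star\|.\qquad∎$$
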